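\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{\hfill$\square$}
\newcommand{\bt}{\mathcal{T}}
\newcommand{\nil}{\langle\,\rangle}
\newcommand{\lst}[1]{\langle #1 \rangle}
\newcommand{\conc}{\mathtt{conc}}
\newcommand{\cons}{\mathtt{cons}}
\newcommand{\head}{\mathtt{head}}
\newcommand{\tail}{\mathtt{tail}}
\newcommand{\fault}{\mathtt{fault}}
\newcommand{\model}{\mathit{model}}
\newcommand{\argu}{\mathit{arg}}
\newcommand{\docID}{\mathit{docID}}
\newcommand{\nm}{\mathit{name}}
\newcommand{\Create}{\mathit{CreateDoc}}
\newcommand{\LastID}{\mathit{GetLastDocID}}
\newcommand{\GetDoc}{\mathit{GetDocByID}}
\newcommand{\GetVal}{\mathit{GetFieldValue}}
\newcommand{\Recent}{\mathit{Recent}}
\newcommand{\Start}{\mathit{Start}}

\begin{document}
\title{Termination of Transactions over Semantic Document Models:
A Classification by Dependency Graphs}
\author{Claude}
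\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mantsivoda and Ponomaryov proved that termination of transactions over
document theories is undecidable, and that it is guaranteed when the
dependency graph is acyclic. We show that no weaker condition on this graph
alone gives decidability. We then consider conservative theories, whose rules
cannot read the history and have limited means of building lists. For them,
the graphs that make termination on a given input decidable are exactly those
in which no cycle leads to the creation of a document. We obtain a class of
theories that properly contains the acyclic ones and has an Ackermann-complete
termination problem. Finally, we compute from an acyclic graph the level of
the Ackermann hierarchy that governs the worst-case running time of theories
with this graph, and we give matching complexity bounds at every level.
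\end{abstract}

\section{Introduction}

Document Modeling \cite{MM17} describes a business process by a collection of
documents together with declarative rules for changing them. Its formalization
in the language of Semantic Modeling \cite{MP19} turns questions about a
process into questions about a logical theory. Since one transaction may call
others, the first such question is whether the resulting sequence of updates,
called the chase, comes to an end. The second is how much it costs to find the
outcome.

Both questions were addressed by Mantsivoda and Ponomaryov \cite{MP20}, whose
results are, to our knowledge, the strongest available for this formalism.
They proved that termination is undecidable and that it always holds for
\emph{locally simple} theories, those with an acyclic dependency graph. They
also constructed locally simple theories with $k$-fold exponential chases for
every $k$, and they bounded the effects polynomially when no loop leads to
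document creation. This leaves open whether acyclicity can be weakened, how
long a chase can be in the acyclic case, and where polynomial behavior ends.

Related questions have been studied in other settings. The limits of
decidability for database triggers were explored in \cite{BDR98}. In the rule
language Statelog, termination is decidable on a given database and
undecidable on all databases \cite{LL98}. Our decidability condition follows
the idea behind weak acyclicity \cite{FKMP05}, which is to keep the invention
of values away from cycles. Meyer and Ritchie \cite{MR67} connected nested
loops with the Grzegorczyk hierarchy. Kristiansen and Niggl \cite{KN03,KN04}
refined this by counting only those loops in which variables control each
other circularly, and the rank defined below adapts their idea to document
theories. Tight polynomial bounds for abstract loop programs were obtained in
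\cite{BH20}.

In this paper we answer the three questions above for each dependency graph.
We prove that \emph{every} cyclic dependency graph is the graph of a fixed
theory with undecidable termination (Theorem~\ref{Thm:Undec}). Any larger
decidable class must therefore restrict the rules as well. We introduce
\emph{weakly simple} theories, in which the rules reachable from a cycle
create no documents and satisfy a syntactic condition called conservativity,
and we show that termination on a given input is decidable for them
(Theorem~\ref{Thm:Dec}). Together these results give a trichotomy of
dependency graphs, both for termination on a given input and for termination
on all inputs (Theorem~\ref{Thm:Tri}).

We then define a rank, computable in polynomial time from the graph with its
loop edges marked. For an acyclic graph of rank $r\geqslant 2$, the worst-case
chase length over all theories with that graph lies at level $r$ of the
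Ackermann hierarchy (Theorem~\ref{Thm:Growth}). For rank $1$ it is polynomial,
and we find the exact degree (Theorem~\ref{Thm:Poly}). The hard examples of
\cite{MP20} all have rank $2$. Finally, we determine the complexity of
querying the outcome for locally simple theories of each rank, and we show
that termination for weakly simple theories is Ackermann-complete
(Theorem~\ref{Thm:Compl}).

\section{Preliminaries}

\subsection{Lists and Document Terms}

A \emph{value} is an urelement or a finite list of values. As in \cite{MP20},
$\head$ gives the \emph{last} element of a list and $\tail$ removes it; both
return $\nil$ on the empty list $\nil$. The function $\cons$ appends an
element and $\conc$ concatenates. To make these functions total, we let them
treat an urelement in a list position as $\nil$. The \emph{numeral} $\bar i$
is the list of $i$ empty lists. A \emph{real} is a list of $\mathit{prec}$
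numerals, each at most $\bar 9$, read as decimal digits.

\emph{Document terms} are built from variables and constants by the four list
functions and the following operations:
\begin{itemize}
\item $x.i$, the $i$-th element of $x$, for a numeral $i$;
\item the sum $x+y$ of two reals, and $\min(x)$, $\max(x)$ for a list of reals;
\item $\LastID(x)$, the greatest numeral that is the head of an element of
$x$, or $\bar 0$ if there is none;
\item $\GetDoc(i,x)$, the last element of $x$ with head $i$;
\item $\GetVal(i,\nm,x)$, the tail of the last element with head $\nm$ in the
list $\head(\tail(\GetDoc(i,x)))$.
\end{itemize}
An operation whose result does not exist returns the constant $\fault$. A
\emph{condition} is a Boolean combination of formulas $t=t'$ and $t<t'$, where
$t,t'$ are document terms and $<$ is the order on reals.

\subsection{Complexity Classes}

For a function $F$, we write $F^i$ for its $i$-th iterate. Let
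\[
A_1(x)=2x,\qquad A_{k+1}(x)=A_k^x(1),\qquad A_\omega(x)=A_{x+1}(x).
\]
Thus $A_2(x)=2^x$, and $A_3$ is the tower function. For finite $k$ these
functions are increasing, and
\begin{equation}\label{Eq:Ack}
x\leqslant A_k(x)\leqslant A_{k+1}(x),\qquad A_k^i(x)\leqslant A_{k+1}(i+x).
\end{equation}
For $k\geqslant 2$, let $\mathsf E_k$ consist of the problems and functions
computable in time $A_k^c(n)$ for some constant $c$. In particular,
$\mathsf E_2$ is the elementary class. We use the classes of Schmitz in the
equivalent form given by \cite[Theorem 4.1]{Sch16}. For $k\geqslant 3$, the
class $\mathbf F_k$ consists of the problems decidable in time $A_k(p(n))$
with $p\in\mathsf E_{k-1}$, and hardness refers to reductions in
$\mathsf E_{k-1}$. The Ackermannian class $\mathbf F_\omega$ is defined by
time $A_\omega(p(n))$, with $p$ and the reductions primitive recursive.

\section{Document Theories}

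We recall the theories of \cite{MP20} in operational form. Where an auxiliary
formula of \cite{MP20} differs from its verbal description, we follow the
description. We allow the operations above to be nested freely. This matters
only for the upper bounds: our lower bounds use just the four list functions,
the term $\LastID(\model)$ in one guard, and the trivial filter.

\subsection{Models and Rules}

A \emph{document theory} $\bt$ specifies finite sets of form, field, and
transaction names, the fields of each form with their default values, a
cardinality restriction for each field, and a finite sequence of rules.
Throughout, $s\geqslant 2$ denotes the size of $\bt$, with $\mathit{prec}$
counted in unary.

A \emph{field} is a list $\cons(\mathit{value},\nm)$. A \emph{model} is a list
of tuples $\lst{\mathit{sit},f,\mathit{doc},\mathit{id}}$, where
$\mathit{sit}$ is a list recording the history, $f$ is a form, $\mathit{doc}$
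is a list of fields with distinct names, and $\mathit{id}$ is a numeral. The
tuples with the same $\mathit{id}$ are the versions of one \emph{document},
and they must have the same form. We write $\#f$ for the number of documents
of form $f$. A \emph{queue} is a list of \emph{instructions}, which are of
three kinds:
\[
\lst{f,\Create},\qquad
\lst{\mathit{value},\nm,\mathit{id},\mathit{SetField}},\qquad
\lst{\mathit{params},\mathit{id},\nm}.
\]
The last kind is a transaction. We call $\mathit{value}$ or $\mathit{params}$
the \emph{argument} of the instruction. An \emph{input} consists of a model
and a queue, and $n$ denotes its size as a string.

A \emph{rule} is one branch in the definition of a daemon in \cite{MP20}. It
has a \emph{head} $(f,\nm)$, where $f$ is a form and $\nm$ is a field or
transaction name, a condition called the \emph{guard}, and a \emph{body}. Its
variables are $\docID$, $\argu$, and $\model$. The body is a sequence of
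\emph{instruction terms}, each of which produces one of the following:
\begin{enumerate}
\item an instruction that sets a given field of the document $\docID$ to the
value of a document term;
\item an instruction that creates a document of a given form $f'$;
\item for each selected document of a given form $f'$, a given transaction on
it, with parameters $\lst{t_1,\ldots,t_k}$ for document terms $t_i$;
\item for each selected document of a given form $f'$, an instruction that
creates a document of form $f'$.
\end{enumerate}
Kinds 2 and 4 occur only in rules for transactions. Kinds 3 and 4 are
\emph{loops over} $f'$. A loop selects the documents whose last version
satisfies a \emph{filter}, which is a condition with one more variable
$\mathit{doc}$ for that version. (We substitute filter parameters into filter
definitions.) The selected documents are taken from the most recently written
to the least recently written.

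\subsection{The Chase and the Dependency Graph}

A step of the \emph{chase} removes the head of the queue and executes it. A
$\Create$ instruction appends a blank document with the next ID to the model.
A $\mathit{SetField}$ instruction appends a new version of the document. In
both cases the history is extended by the instruction.

When a $\mathit{SetField}$ instruction or a transaction addresses an existing
document of form $f$, the first rule with head $(f,\nm)$ and a true guard
fires, if there is one. The guard and the whole body are evaluated on the ID,
the argument, and the model as it was \emph{before} the step. The instructions
produced are placed at the head end of the queue, so they are executed before
all older ones. We list bodies in the order of execution.

A $\mathit{SetField}$ instruction with a missing document, a missing field, or
an inadmissible value \emph{aborts} the chase and restores the initial model.
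The chase \emph{terminates} if it aborts or empties the queue. The
\emph{termination problem} asks whether this happens for a given theory and
input. The \emph{uniform termination problem} asks whether it happens for a
given theory on all inputs.

\begin{definition}[Dependency Graph, after \cite{MP20}]
The vertex set $V$ of the dependency graph of $\bt$ consists of all pairs
$(f,\nm)$, where $f$ is a form and $\nm$ is a field name, a transaction name,
or $\Create$. Each instruction term in a rule with head $u=(f,\nm)$ gives an
edge from $u$. For kind 1 it leads to $(f,\nm')$, where $\nm'$ is the field
being set. For kind 3 it leads to $(f',\nm')$, where $\nm'$ is the transaction
called. For kinds 2 and 4 it leads to the \emph{creation vertex}
$(f',\Create)$. The theory is \emph{locally simple} if this graph is acyclic.
\end{definition}

We mark the edges given by loops as \emph{loop edges}. A loop edge is always a
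loop over the form of its target. The marks add information only for edges
into creation vertices, where a marked and an unmarked edge may be parallel.
Reachability includes paths of length zero. A vertex \emph{creates} $g$ if
$(g,\Create)$ is reachable from it.

The executed instructions form a forest. Its roots come from the initial
queue, and the children of a node are the instructions produced by its rule.
The chase traverses this forest depth first. Each node has an evident vertex,
except for roots addressing a missing document, which have no children.
Branches of the forest follow paths of the graph. By K\"onig's lemma, the
chase is infinite if and only if the forest has an infinite branch.

In all the theories we construct, every form has every field, with cardinality
``one or more'' and default value $\lst{\nil}$, and every filter is true. To
\emph{send} a tuple along an edge means to use an instruction term for that
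edge with the tuple as its argument. If the argument is irrelevant, we take
$\lst{\nil}$ and say that the rule \emph{follows} the edge.

\subsection{Conservative Rules}

Let $\Recent$ abbreviate $\head(\head(\model))$, the ID of the most recently
written document. A term or condition is \emph{history-free} if $\model$
occurs in it only within $\Recent$ or as the last argument of $\LastID$ or
$\GetVal$, and $\mathit{doc}$ occurs only within $\head(\mathit{doc})$. We
define \emph{item terms} $e$ and \emph{row terms} $\rho$ by
\begin{align*}
e ::={}& \mathit{constant}\mid\docID\mid\Recent\mid\LastID(\model)\mid{}\\
       & t+t'\mid\min(t)\mid\max(t)\mid\head(\rho)\mid\rho.t\mid\tail(e),\\
\rho ::={}& e\mid\argu\mid\GetVal(t,t',\model)\mid\tail(\rho)\mid
            \lst{e_1,\ldots,e_k},
\end{align*}
where $t,t'$ are arbitrary history-free terms.

\begin{definition}[Conservative Rule]
A rule is \emph{conservative} if its guard and filters are history-free and
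the arguments in its instruction terms are row terms. A theory is conservative
if all its rules are.
\end{definition}

Such rules can read current field values, do arithmetic, and pack the results
into tuples. For example, they can set a field $\mathit{sum}$ to
\[
\lst{\head(\GetVal(\docID,\mathit{sum},\model))+\head(\argu)}.
\]
They cannot pass on $\lst{\argu}$ or $\conc(\argu,\argu)$.

\section{Termination of Transactions}

The undecidability theorem of \cite{MP20} uses one particular pattern of
calls. We show that any cyclic pattern will do.

\begin{theorem}[Every Cycle Gives Undecidability]\label{Thm:Undec}
Let $G$ be a dependency graph with a cycle.
\begin{enumerate}
\item Termination is $\Sigma^0_1$-complete for some fixed theory with graph
$G$. Uniform termination is $\Pi^0_2$-complete for the theories with graph $G$.
\item If a creation vertex is reachable from a cycle, both statements hold
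with conservative theories.
\item Uniform termination is $\Pi^0_1$-hard for the conservative theories with
graph $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership in $\Sigma^0_1$ and $\Pi^0_2$ is immediate. For hardness we use
counter machines with an input counter, which is never incremented, and work
counters $1,\ldots,k$, initially zero. In a non-halting state the machine
either increments a counter, or tests a counter for zero and decrements it if
it is positive. Some such machine has a $\Sigma^0_1$-complete halting set.
Halting on all inputs is $\Pi^0_2$-complete, and halting on no input is
$\Pi^0_1$-complete \cite{Min67,Rog67}. We run a machine $M$ under a clock and
restart it repeatedly, a device familiar from uniform halting problems.

\smallskip\noindent\emph{Construction.}
Fix a simple cycle $v_0\to\cdots\to v_{\ell-1}\to v_0$. For claim 2, choose it
so that it reaches a creation vertex, and fix a shortest path from the cycle
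to such a vertex. We call this the \emph{side path}, and we number the cycle
so that the side path starts at $v_{\ell-1}$. Its other vertices are not on
the cycle.

The arguments sent along the cycle are tuples
\[
\lst{x,B,\tau,q,x',b_1,b_1',\ldots,b_k,b_k'}.
\]
A rule reads the components by the item terms $\head(\tail^i(\argu))$. Here
$x$ is the input, $B$ a time budget, $\tau$ the remaining time, and $q$ the
numeral of a state. Writing $|\cdot|$ for length, the input counter holds
$|x'|$ and counter $j$ holds $|b_j|-|b_j'|$. With $q_0$ the initial state, put
\[
\Start(x,B)=\lst{x,B,B,q_0,x,B,B,\ldots,B,B}.
\]
Each $v_i$ with $i\neq 0$ sends the tuple of these components to its
successor, unconditionally. The vertex $v_0$ sends a tuple according to the
following rules.
\begin{itemize}
\item \emph{Step.} If $q$ is a non-halting state and $\tau\neq\nil$, replace
$\tau$ by its tail and perform the command of $q$. To increment counter $j$,
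apply $\tail$ to $b_j'$. To decrement it, apply $\tail$ to $b_j$. Its zero
test is $b_j=b_j'$. The input counter is tested by $x'=\nil$ and decremented
by $\tail$. This takes one or two rules per state.
\item \emph{Restart.} If $q$ is a non-halting state and $\tau=\nil$, send
$\Start(x,\beta)$. For claim 1, let $\beta=\cons(B,\nil)$. For claim 2, let
$\beta=\Recent$ and add to the guard the condition
$\Recent=\LastID(\model)\wedge\Recent\neq B$.
\end{itemize}
For claim 2, every rule at $v_{\ell-1}$ follows the first edge of the side
path before it sends its tuple, and each inner vertex of the side path follows
the next edge unconditionally. All remaining edges of $G$ are supplied by
rules with a false guard. The resulting theory has graph $G$, and in claim 2
it is conservative.

Starting from $\Start(x,B)$, the step rules correctly simulate up to $|B|$
steps of $M$ on input $|x|$. Indeed, all $b_j,b_j'$ are initial segments of
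$B$, so they are equal exactly when their lengths are equal, and each loses at
most one element per step. An urelement in place of $x$ or $B$ behaves in the
step rules as a list of length one, and we give it that length.

\smallskip\noindent\emph{If $M$ halts.}
An infinite branch must stay on the cycle, and the component $x$ is constant
along it. Since each step shortens $\tau$, the branch contains infinitely many
restarts. The budgets set by successive restarts strictly increase in length.
This is clear in claim 1. In claim 2 it follows from the guard, because the
greatest ID never decreases. If $M$ halts on $|x|$, the branch therefore
reaches a halting state, where no rule at $v_0$ fires. So there is no infinite
branch with this $x$. The argument applies to every input.

\smallskip\noindent\emph{If $M$ does not halt.}
Let $I(a,B)$ be the input with an empty model whose queue creates one document
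of each form and then executes an instruction at $v_0$ with argument
$\Start(\bar a,B)$. Its chase never aborts. Suppose that $M$ does not halt on
$a$ and that the chase of $I(a,\nil)$ is finite. Then every instruction
produced is executed. Start at the last root and repeatedly pass to the first
child on the cycle. We show that such a child always exists, which is a
contradiction.

All forms have documents, and the state is never halting. So the only possible
obstacle is the extra guard in claim 2. But each node at $v_0$ on our branch
is executed immediately after a $\Create$ instruction. For the root this holds
by the choice of the input. Any other such node directly follows the
processing of the side path, all of whose leaves are $\Create$ instructions.
Hence $\Recent$ is a new, greatest ID, while $B$ is $\nil$ or an older ID, and
the guard holds.

Thus the chase of $I(a,\nil)$ terminates if and only if $M$ halts on $a$, and
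all chases terminate if and only if $M$ halts on all inputs. This proves
claims 1 and 2.

For claim 3, use no side path and replace the restart rule by the following:
if $q$ is halting, send $\Start(x,B)$. This theory is conservative. If $M$
halts on $a$ in $i$ steps, the chase of $I(a,\bar i)$ is infinite. Conversely,
an infinite branch contains two consecutive restarts, and between them lies a
halting computation of $M$. So all chases terminate if and only if $M$ halts
on no input. \QED
\end{proof}

In claims 1 and 2 the cycle obtains unbounded memory by extending a list or by
creating documents. We now exclude these possibilities, along with access to
the history, in the part of a theory that is reachable from cycles. The other
rules remain unrestricted.

\begin{definition}[Weakly Simple Document Theory]
Let $Z$ be the set of vertices reachable from a cycle of the dependency graph.
A theory is \emph{weakly simple} if $Z$ contains no creation vertex and every
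rule with head in $Z$ is conservative.
\end{definition}

This property can be checked in polynomial time. Local simplicity is the
special case $Z=\varnothing$. An \emph{episode} is the part of a chase that
executes a node and all its descendants, where the node has its vertex in $Z$
and none of its proper ancestors does.

\begin{theorem}[Weak Simplicity Implies Decidability]\label{Thm:Dec}
Termination is decidable for weakly simple theories. Moreover, there is an
absolute constant $c$ with the following property. If an episode starts when
the theory, model, and queue have total size $N$, then in time $A_2^c(N)$ one
can either complete it or establish that it is infinite.
\end{theorem}
\begin{proof}
The \emph{snapshot} of a model lists the ID, form, and current field values of
each document, in the order of their last versions. The \emph{key} of a node
is its instruction together with the snapshot just before its execution. All
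nodes of an episode have vertices in $Z$, so their rules are history-free.
Hence the key of such a node determines whether it aborts, the next snapshot,
and the instructions produced.

Suppose that a node of an episode has a proper descendant with the same key.
The steps from the first to the second do not abort and do not touch the older
part of the queue. They are therefore repeated from the second node, with the
same instructions and snapshots, and lead to a third node with this key, and
so on. The episode is then infinite.

Next we count the keys in an episode. No documents are created during it. Let
$D$ be the least set that is closed under $\tail$ and under taking elements,
and that contains $\nil$, $\fault$, the constants of $\bt$, all reals, all IDs
and field values of the initial snapshot, and the argument of the first
instruction. Let $R$ consist of $D$ and all lists of at most $s$ elements of
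$D$. Then $|D|\leqslant 2^{O(N)}$ and $|R|\leqslant 2^{O(N^2)}$.

Suppose that the argument and all current field values lie in $R$. By
simultaneous induction on terms, item terms take values in $D$ and row terms
take values in $R$. So all arguments and field values stay in $R$ throughout
the episode. There are at most $N$ documents, with at most $N$ fields in
total. The number of keys is thus at most
$N^2\cdot N!\cdot|R|^{N+1}=2^{O(N^3)}$.

We simulate the episode, comparing the key of each node with those of its
ancestors, until the episode ends or a repetition appears. The explored tree
has depth $2^{O(N^3)}$ and branching at most $N^2$, so its size is at most
doubly exponential in $N^3$. The result of each operation on values has size
at most the total size of its arguments plus $O(s)$. Hence one chase step
takes time polynomial in the current total size, with an absolute exponent.
This gives the bound $A_2^c(N)$.

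Finally, the graph outside $Z$ is acyclic. The nodes with no proper ancestor
in $Z$ therefore form a finitely branching forest of depth at most $s$. So a
chase consists of finitely many episodes and finitely many other steps, and we
can process them in order. \QED
\end{proof}

\begin{theorem}[Trichotomy of Dependency Graphs]\label{Thm:Tri}
Let $G$ be a dependency graph. If $G$ is acyclic, every theory with graph $G$
terminates on every input. If $G$ has a cycle, the two termination problems
for theories with graph $G$ are as follows.
\begin{center}\upshape\footnotesize
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cc|cc}
A cycle reaches & \multicolumn{2}{c|}{All theories}
 & \multicolumn{2}{c}{Conservative theories}\\
a creation vertex & given input & all inputs & given input & all inputs\\ \hline
no & $\Sigma^0_1$-complete & $\Pi^0_2$-complete & decidable
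 & $\Pi^0_1$-complete\\
yes & $\Sigma^0_1$-complete & $\Pi^0_2$-complete & $\Sigma^0_1$-complete
 & $\Pi^0_2$-complete
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
The acyclic case is \cite[Theorem 2]{MP20}; the forest then has no infinite
branch. The conservative theories in the first row are weakly simple. By
Theorem~\ref{Thm:Dec}, their termination problem is decidable, and so their
uniform termination problem is in $\Pi^0_1$. The rest is
Theorem~\ref{Thm:Undec}. \QED
\end{proof}

\section{Complexity of Transactions}

In this section we consider only graphs in which no creation vertex is
reachable from a cycle. A loop over $f$ that creates documents of form $g$
makes $\#g$ depend on $\#f$. The rank records how often circular dependencies
of this kind are enclosed in further loops. The input queue acts as the
outermost loop.

\begin{definition}[Flow Graph and Rank]
For $X\subseteq V$, we define a weighted multigraph $W(X)$ on the forms,
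called the \emph{flow graph}, and numbers $\lambda(X,g)$. We write
$\lambda(w,g)$ for $\lambda(\{w\},g)$.
\begin{itemize}
\item For each loop edge $u\to w$ over $f$ with $u$ reachable from $X$, and
each form $g$ that $w$ creates, $W(X)$ has an arc $f\to g$ of weight
$\lambda(w,g)$.
\item If no vertex of $X$ creates $g$, then $\lambda(X,g)=0$. Otherwise
$\lambda(X,g)=1+k$, where $k$ is the greatest weight of an arc into $g$ that
lies on a cycle of $W(X)$, and $k=0$ if there is no such arc.
\end{itemize}
The \emph{rank} of the graph, and of any theory with this graph, is
$\max_g\lambda(V,g)$.
\end{definition}

A vertex that creates some form lies on no cycle. So $\lambda(w,g)$ is well
defined by induction on the longest path from $w$ to a creation vertex, and
processing the vertices in this order computes the rank in polynomial time.
The rank is between $1$ and $s+1$. It equals $1$ exactly when $W(V)$ is
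acyclic, where an arc $g\to g$ counts as a cycle.

We need two lemmas, one for each direction. A \emph{block} is either the
initial queue or the sequence of instructions produced by one evaluation of a
loop. Its \emph{run} is the part of the chase that executes these instructions
and their descendants. We disregard an aborting step, so the numbers $\#f$
never decrease. Put
\[
H_0(y)=y+1,\qquad J_k(y)=H_{k-1}^{\,y^{4s}}(y),\qquad H_k=J_k^{\,s}
\qquad(k\geqslant 1).
\]
For $y\geqslant 1$ these functions are increasing and exceed $y$.

\begin{lemma}[Upper Bound for a Block]\label{Lem:Upper}
Let $X\subseteq V$ and $y\geqslant s$, and let $U$ be a set of forms with
$\lambda(X,g)\leqslant k$ for all $g\in U$. Consider a finite initial part of
the run of a block of at most $y$ instructions whose vertices, where defined,
lie in $X$. Suppose that
\begin{itemize}
\item at its beginning, $\#g\leqslant y$ for all $g\in U$;
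\item at its end, $\#f\leqslant y$ for every $f\notin U$ from which $W(X)$ has
an arc into $U$.
\end{itemize}
Then at its end $\#g\leqslant H_k(y)$ for all $g\in U$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$, no document with a form in $U$ is created.
Let $k\geqslant 1$. List the strongly connected components $C_1,C_2,\ldots$ of
the subgraph of $W(X)$ induced by $U$ in topological order. There are at most
$s$ of them. It suffices to show, by induction on $i$, that the counts of the
forms in $C_i$ stay at most $J_k^i(y)$.

Put $C=C_i$ and $z=J_k^{i-1}(y)$. If $f\notin C$ has an arc into $C$, then $f$
is outside $U$ or in an earlier component. In either case $\#f\leqslant z$
throughout.

Call a node of the run \emph{open} if its vertex creates a form in $C$ and the
branch from the block to this node uses no loop over a form in $C$. Within the
run, the parent of an open node is open. A loop that produces open children is
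over a form $f\notin C$ with an arc into $C$, so it produces at most $z$
instructions. Branches of open nodes repeat no vertex, so they have at most
$s$ edges. Hence there are at most $2y(sz)^s$ open nodes.

A \emph{piece} is either an open $\Create$ instruction, or the run of a block
that an open node produces by a loop over a form in $C$. The pieces are
disjoint intervals of the chase, and the last may be unfinished. Their number
is at most $2sy(sz)^s\leqslant z^{4s}$. Every creation of a document with a
form in $C$ belongs to a piece: either it is open, or the first loop over a
form in $C$ on its branch starts a piece.

Suppose that $z'\geqslant z$ bounds the counts in $C$ before a piece. We claim
that $H_{k-1}(z')$ bounds them after it. This is clear for a single creation.
Otherwise the piece comes from a loop edge $u\to w$ over some $f\in C$, and
its block has at most $z'$ instructions. If $g\in C$ and $\lambda(w,g)>0$, the
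corresponding arc $f\to g$ has both ends in $C$ and thus lies on a cycle of
$W(X)$. Therefore
\[
\lambda(w,g)\leqslant\lambda(X,g)-1\leqslant k-1 .
\]
Also, $W(\{w\})$ is a subgraph of $W(X)$. The claim now follows from the
induction hypothesis for $k-1$, applied to $\{w\}$, $C$, and $z'$.

Applying the claim at most $z^{4s}$ times gives the bound $J_k(z)=J_k^i(y)$.
\QED
\end{proof}

For an acyclic graph $G$ with $m$ forms, let $\bt_G$ be the theory in which
each vertex with outgoing edges has a single rule, with a true guard, that
follows each of these edges $m$ times. We run $\bt_G$ on inputs that start
from the empty model and first create one document of each form. After that,
processing an instruction at a vertex $v$ executes an instruction at every
vertex reachable from $v$, and nothing aborts. A \emph{round} for
$X\subseteq V$ is a part of the chase that completely processes an instruction
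at each vertex of $X$.

\begin{lemma}[Lower Bound for $\bt_G$]\label{Lem:Lower}
In such a chase of $\bt_G$, once every form has a document, the following
hold.
\begin{enumerate}
\item Let $u\to w$ be a loop edge over $f$ with $\lambda(w,g)=k\geqslant 1$.
If $\#f\geqslant a$, then processing an instruction whose vertex reaches $u$
increases $\#g$ by at least $a$. If $k\geqslant 2$, it also leaves
$\#g\geqslant A_k(a)$.
\item If $\lambda(X,g)=k\geqslant 2$, then $ma$ successive rounds for $X$
leave $\#g\geqslant A_k(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In claim 1, the rule at $u$ fires and produces at least $ma$ instructions at
$w$. Processing each of them creates a document of form $g$ and is a round for
$\{w\}$. This proves the first assertion. It also shows that the second
assertion for $k$ follows from claim 2 for $k$.

We prove claim 2 by induction on $k$. The graph $W(X)$ has a simple cycle
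$g=g_0\to\cdots\to g_j=g$, with $j\leqslant m$, whose last arc has weight
$k-1$. Suppose that $\#g\geqslant z$ before a group of $m$ rounds. By the
first assertion of claim 1, $\#g_i\geqslant z$ after $i$ of these rounds, for
$i<j$. If $k=2$, round $j$ then gives $\#g\geqslant 2z=A_1(z)$. If $k>2$, it
gives $\#g\geqslant A_{k-1}(z)$, by claim 1 for $k-1$. Hence $a$ groups of
rounds give $\#g\geqslant A_{k-1}^a(1)=A_k(a)$. \QED
\end{proof}

\begin{theorem}[The Rank Determines the Growth]\label{Thm:Growth}
Let $G$ be a dependency graph of rank $r$ in which no cycle reaches a creation
vertex.
\begin{enumerate}
\item For every theory with graph $G$ and every input, the numbers of
documents, of episodes, and of steps outside episodes are at most
\[
(n+s)^{s^{O(s)}}\ \text{ if } r=1,\qquad
A_r^{O(s)}(n+s)\ \text{ if } r\geqslant 2,
\]
with absolute implied constants. If $G$ is acyclic, this bounds the length of
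the chase.
\item If $G$ is acyclic and $r\geqslant 2$, then for every $a\geqslant 1$ the
theory $\bt_G$ creates at least $A_r(a)$ documents on some input of size
$O(a)$. Here the implied constant depends on $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lem:Upper} to the initial queue, with $X=V$ and $U$ the set
of all forms. Every $\#f$ is at most $h=H_r(n+s)$. The nodes with no proper
ancestor in $Z$ form a forest with at most $n$ roots, depth at most $s$, and
branching at most $sh$. So the quantities in claim 1 are at most
$2n(sh)^s\leqslant h^{3s}$.

It remains to estimate $H_r$. Let $y\geqslant s$. We have
$J_1(y)=y+y^{4s}\leqslant y^{5s}$, so $H_1(y)\leqslant y^{(5s)^s}$. This
settles the case $r=1$. Choose an absolute constant $\kappa$ such that, for
all $y\geqslant 2$,
\[
A_2^{\kappa}(y)\geqslant y^{(5y)^{y^{4y+1}}}\quad\text{and}\quad
A_2^{\kappa-1}(y)\geqslant\kappa y^{4y+1}+y .
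\]
We claim that $J_k(y)\leqslant A_k^\kappa(y)$, and hence
$H_k(y)\leqslant A_k^{\kappa s}(y)$, for all $k\geqslant 2$ and
$y\geqslant s$. For $k=2$ this follows from the bound on $H_1$ and the first
inequality. The induction step uses (\ref{Eq:Ack}) and the second inequality:
\[
J_{k+1}(y)\leqslant A_k^{\kappa sy^{4s}}(y)
\leqslant A_{k+1}(\kappa sy^{4s}+y)\leqslant A_{k+1}^{\kappa}(y).
\]
Since $h^{3s}\leqslant A_2^\kappa(h)$, claim 1 follows.

For claim 2, let the queue create one document of each form and then perform
$ma$ rounds for $V$, addressing only these $m$ documents. Now apply
Lemma~\ref{Lem:Lower}. \QED
\end{proof}

For fixed $c$ and $\varepsilon>0$, the function
$A_r(\lfloor\varepsilon n\rfloor)$ eventually exceeds $A_{r-1}^c(n)$. So the
level $r$ cannot be lowered for any acyclic graph of rank $r\geqslant 2$.

For rank $1$ the worst case can be found up to a constant factor. Let $G$ and
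$W(V)$ be acyclic. For a path $\pi$ in $G$ whose loop edges are over the forms
$f_1,\ldots,f_j$, listed with repetitions, put
\[
d(\pi)=1+d(f_1)+\cdots+d(f_j),
\]
where $d(g)$ is the maximum of $d(\pi)$ over the paths ending in
$(g,\Create)$. For such a path each $f_i$ has an arc to $g$ in $W(V)$, so the
recursion is well founded. Let $d(G)$ be the maximum of $d(\pi)$ over all
paths.

\begin{theorem}[Criterion for Polynomial Chases]\label{Thm:Poly}
Every theory with dependency graph $G$ has chases of length polynomial in $n$
if and only if $G$ is acyclic and has rank $1$. In that case the length is
$O(n^{d(G)})$ for each fixed theory with graph $G$, and the worst-case length
for $\bt_G$ is $\Theta(n^{d(G)})$.
\end{theorem}
\begin{proof}
Necessity follows from Theorems~\ref{Thm:Undec} and~\ref{Thm:Growth}. Let $G$
be acyclic of rank~$1$. The number of nodes whose branch from the root follows
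a path $\pi$ as above is $O(n\cdot\#f_1\cdots\#f_j)$, where we take the
largest counts reached. Induction along a topological order of $W(V)$ gives
$\#g=O(n^{d(g)})$. Summing over all paths gives the upper bound.

For $\bt_G$, take the following queue of size $O(a)$. It first creates one
document of each form. Then, for each form $g$ in topological order, it
executes $a$ instructions at the first vertex of a path attaining $d(g)$. By
induction this leaves $\#g\geqslant a^{d(g)}$. Finally, it executes $a$
instructions at the first vertex of a path attaining $d(G)$, which takes at
least $a^{d(G)}$ steps. \QED
\end{proof}

Under the hypothesis of \cite[Theorem 4]{MP20}, the graph $W(V)$ has no arcs
at all. Theorem~\ref{Thm:Poly} also admits creation in loops, such as issuing
an invoice for every order and a reminder for every invoice.

A short chase does not immediately give a fast algorithm, because values can
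be large. In a theory with a single field, the term
\begin{equation}\label{Eq:Last}
\zeta=\tail(\head(\head(\tail(\head(\model)))))
\end{equation}
gives the most recently written field value. A loop over $a$ documents that
sets the field of each in turn to $\conc(\zeta,\zeta)$ produces a list of
length $2^a$, although no rule creates a document. In particular, the
polynomial bound of \cite[Theorem 4]{MP20} has to be read as a bound on the
number of documents. We deal with large values by compression.

\begin{lemma}[Simulation with Compressed Values]\label{Lem:SLP}
If the chase has length $L$, then a condition $\varphi(\model)$ can be
evaluated on its final model in time polynomial in $L+n+s+|\varphi|$.
\end{lemma}
\begin{proof}
A \emph{straight-line grammar} is an acyclic grammar in which each nonterminal
has one production, of the form $X\to YY'$ or $X\to\sigma$ for a letter
$\sigma$. By a theorem of Plandowski \cite{Pla94}, whether two nonterminals
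generate the same word is decidable in time polynomial in the size of the
grammar.

We keep a table of pairwise distinct values. A nonempty list is stored as a
nonterminal that generates the sequence of table indices of its elements. Two
lists are equal exactly when these words are equal. So each new list can be
compared with all table entries in polynomial time, and it is inserted only if
it is absent. Equality of values then becomes equality of indices.

The operations $\cons$ and $\conc$ add at most two nonterminals and raise the
height of the grammar by at most one. For $\tail$ of a word of length at least
two, let $X\to YY'$. Return $Y$ if $Y'$ generates one letter. Otherwise
compute the tail $Y''$ of $Y'$ recursively and add a production $X'\to YY''$.
This adds at most one nonterminal per level and does not raise the height.
After $K$ operations the grammar thus has height $O(K)$ and $O(K^2)$
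nonterminals, and word lengths have $O(K)$ bits.

For every nonterminal we compute, from the bottom up, the length of its word
and its distinct letters in the order of their last occurrences. This lets us
read any position, recognize and compare numerals and reals, and search
through the distinct elements of a list. All of this takes polynomial time and
adds nothing to the grammar. It implements $\head$, $x.i$, $<$, $\min$,
$\max$, $\LastID$, and $\GetDoc$. The operation $\GetVal$ needs one additional
$\tail$, and addition needs $O(s)$ applications of $\cons$.

Finally, the model has at most $n+L$ tuples, each with at most $n+s$ fields,
and each step produces at most $s(n+L)$ instructions. We keep the tuples and
instructions explicitly, with table indices as components, and update the
table entry for $\model$ by $\cons$ operations. Building the input, performing
the steps with their guards and filters, and evaluating $\varphi$ then take
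polynomially many of the operations above. \QED
\end{proof}

The \emph{effect problem} asks, for a locally simple theory $\bt$, a condition
$\varphi(\model)$, and an input, whether $\varphi$ holds in the final model.

\begin{theorem}[Complexity of Effects and Termination]\label{Thm:Compl}
\begin{enumerate}
\item For locally simple theories of rank $1$, the effect problem is
$\mathsf{2ExpTime}$-complete. For fixed $\bt$ and $\varphi$ it is in
$\mathsf P$, and for some it is $\mathsf P$-complete.
\item Fix $r\geqslant 2$. For locally simple theories of rank at most $r$, the
effect problem is $\mathbf F_{r+1}$-complete. For fixed $\bt$ and $\varphi$ it
is in $\mathsf E_r$, and every problem in $\mathsf E_r$ reduces in logarithmic
space to the effect problem for some fixed such $\bt$ and $\varphi$.
\item For $r\geqslant 3$, the statements of claim 2 also hold for the
termination problem for weakly simple theories of rank at most $r$.
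\item With no bound on the rank, the effect problem for locally simple
theories and the termination problem for weakly simple theories are
$\mathbf F_\omega$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $N$ be the size of the whole instance. By
Theorem~\ref{Thm:Growth} and Lemma~\ref{Lem:SLP}, the effect problem is
solvable in time $N^{s^{O(s)}}$ for rank $1$, and in time $A_r^{O(s)}(N)$ for
rank at most $r$, where $r\geqslant 2$.

For a weakly simple theory, let $Q\leqslant A_r^{O(s)}(N)$ bound the number of
episodes and other steps. By Theorem~\ref{Thm:Dec} and (\ref{Eq:Ack}),
termination is decided in time $A_2^{O(Q)}(N)\leqslant A_3(O(Q)+N)$. For
$r\geqslant 3$ this is again at most $A_r^{O(s)}(N)$.

All the upper bounds follow, since $A_r^{O(s)}(N)\leqslant A_{r+1}(O(N))$ and
the rank is at most $s+1$.

\smallskip\noindent\emph{Producing many documents.} Given $r,c\geqslant 1$,
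take forms $f_0,\ldots,f_c$ and a single field. For each $i=1,\ldots,c$, add
the following path to a graph $G$, using fresh transaction names. Double
arrows denote loop edges. For $r=1$ the path is
\[
(f_0,S_i)\Rightarrow(f_{i-1},P_i)\Rightarrow(f_{i-1},P_i')\to(f_i,\Create).
\]
For $r\geqslant 2$ it is
\[
(f_0,S_i)\Rightarrow(f_{i-1},P_i)\Rightarrow(f_i,P_{i,r-2})\Rightarrow\cdots
\Rightarrow(f_i,P_{i,0}),
\]
where $P_{i,0}$ stands for $\Create$. For $r=1$, the graph $W(V)$ has only
arcs $f_{i-1}\to f_i$, so the rank is $1$. For $r\geqslant 2$, induction on
$j$ gives $\lambda((f_i,P_{i,j}),f_i)=j+1$, and then
$\lambda((f_{i-1},P_i),f_i)=r$. The only arcs on cycles of $W(V)$ are the arcs
$f_i\to f_i$, of weights $1,\ldots,r-1$. So the rank is $r$. The case $r=2$ is
essentially the construction in \cite[Theorem 3]{MP20}.

In $\bt_G$, let the queue create one document of each form and $a-1$ further
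documents of form $f_0$, and then execute $S_1,\ldots,S_c$. For $r=1$, the
transaction $S_i$ leaves $\#f_i\geqslant(\#f_{i-1})^2$. For $r\geqslant 2$, it
leaves $\#f_i\geqslant A_r(\#f_{i-1})$ by Lemma~\ref{Lem:Lower}. Hence
\[
\#f_c\geqslant a^{2^c}\ \text{ if } r=1,\qquad
\#f_c\geqslant A_r^c(a)\ \text{ if } r\geqslant 2.
\]

\noindent\emph{Simulating a machine.} Take a deterministic one-tape Turing
machine, with states and symbols coded by numerals and the blank coded by
$\nil$. A configuration is a list $\lst{\alpha,\beta,q}$. Here $\head(\beta)$
is the scanned symbol, and $\alpha$ and $\tail(\beta)$ hold the tape to its
left and right, with the nearest symbol last. Writing $\sigma$, entering $q'$,
and moving right or left gives, respectively,
\begin{gather*}
\lst{\cons(\alpha,\sigma),\ \tail(\beta),\ q'},\\
\lst{\tail(\alpha),\ \cons(\cons(\tail(\beta),\sigma),\head(\alpha)),\ q'}.
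\end{gather*}
Add a transaction $\mathit{Run}$ on $f_c$ that calls a transaction
$\mathit{Tick}$ on all documents of form $f_c$. Give $\mathit{Tick}$ one rule
per transition of the machine. The guard checks the state and the scanned
symbol of the configuration $\zeta$ from (\ref{Eq:Last}), and the body writes
the next configuration into the field.

Extend the queue by an instruction that writes the initial configuration for a
word $x$, followed by $\mathit{Run}$. The machine is then simulated for
$\#f_c$ steps or until it halts. Let $\varphi$ say that $\head(\zeta)$ is the
accepting state. The new vertices create nothing, so the rank is unchanged.
The instance can be built in time polynomial in $r+c+a+|x|$.

\smallskip\noindent\emph{Choice of parameters.} A fixed $c$ and $a=|x|+2$ give
logarithmic space reductions, with $\bt$ and $\varphi$ fixed, from any problem
in $\mathsf P$ when $r=1$ and from any problem in $\mathsf E_r$ when
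$r\geqslant 2$. For the other bounds let $p=p(|x|)\geqslant 1$. Time $2^{2^p}$
is covered by $r=1$, $a=2$, $c=p$. Time $A_{r+1}(p)=A_r^p(1)$ is covered by
$a=1$, $c=p$. Time $A_\omega(p)$ is covered by $r=p+1$, $a=p$, $c=1$.

For the termination problem, end the queue with one more transaction. Its rule
has the guard $\varphi$ and calls a transaction $\mathit{Spin}$, which calls
itself unconditionally with a constant argument. The theory is weakly simple
and has the same rank. Its chase terminates exactly when the machine does not
accept. The classes concerned are closed under complement, which completes the
proof. \QED
\end{proof}

\section{Conclusions}

Local simplicity is the weakest condition on the dependency graph alone that
makes termination decidable. Cycles can nevertheless be admitted if the rules
reachable from them are conservative and create no documents, and neither
requirement can be dropped. Termination on a given input is then
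Ackermann-complete, while termination on all inputs remains undecidable. For
acyclic graphs, the worst-case cost is governed by circular dependencies
between the numbers of documents of different forms. When there are none, the
outcome for a fixed theory can be queried in polynomial time, even if field
values become exponentially large.

Our lower bounds concern the worst theory with a given graph, and the guards
and filters of a particular theory may make it much cheaper. We have not
determined the exact complexity of termination for weakly simple theories of
rank $1$ or $2$. For them, Theorem~\ref{Thm:Compl} gives only the upper bound
for rank $3$.

\end{document}
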